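# A short proof of the random projection error bound for the distance geometry problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberti, Manca and Poirion bounded the error incurred when the constraints of a feasible distance geometry instance are replaced by $k$ random linear combinations. The bound applies to projected solutions lying in an $\ell_1$ ball that contains an exact solution, and its proof rests on a matrix deviation inequality. We prove it from first principles, using a Chernoff bound for one vector, a union bound, and the variance of an average. For dense Gaussian projections we obtain the published inequality, with an explicit constant. For projections of density $\sigma$ we obtain it with $\sigma k$ in place of $k$, and show that a loss of this order is unavoidable.

## 1 Introduction

The subject of this note is the error caused by applying Random Projections (RP) to the constraints of the Distance Geometry Problem (DGP). We give an elementary proof of the main theorem of Liberti, Manca and Poirion [7].

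A DGP instance consists of a dimension $K$ and a simple graph $G=(V,E,d)$ with $n$ vertices, $m\ge1$ edges and edge lengths $d_{ij}\ge0$. A *realization* is an $n\times K$ matrix $x$ with rows $x_i$. We write $\|x\|_1=\sum_{i,h}|x_{ih}|$, and define the *residual*

$$r(x)=\big(\|x_i-x_j\|_2^2-d_{ij}^2\big)_{\{i,j\}\in E}\in\mathbb R^m. \tag{1}$$

The realization is *feasible* if $r(x)=0$.

An RP of density $\sigma\in(0,1]$ is a $k\times m$ matrix $T$ with entries

$$T_{he}=\eta_{he}\,g_{he}/\sqrt{\sigma k}, \tag{2}$$

where the $\eta_{he}$ are Bernoulli variables of mean $\sigma$, the $g_{he}$ are standard normal, and all are independent. The *projected DGP* is the system $Tr(x)=0$.

Let $\delta=\max_{v\in V}\sqrt{\deg(v)}$. Suppose the instance is feasible, and let $\theta$ bound $\|x\|_1$ over its feasible realizations, centred at the origin. According to [7, Thm. 1], there is a universal constant $\mathcal C$ such that a solution $\bar x$ of the projected DGP satisfies

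$$\forall u>0\quad \mathsf{Prob}\big[\|r(\bar x)\|_2\le\delta\theta^2(\mathcal C\sqrt{\ln n}+2u)/\sqrt k\big]\ge1-2e^{-u^2}. \tag{3}$$

Two points in this statement need to be made explicit. First, the proof in [7] uses $\|\bar x\|_1\le\theta$, so we list this as a hypothesis. Second, the inequality quoted in that proof carries a factor depending on the distribution of $T$, which Eq. (3) omits. Under the hypothesis on $\bar x$, we prove Eq. (3) as written for $\sigma=1$ (indeed for $\sigma\ge2/3$), and with $\sigma k$ in place of $k$ for every $\sigma$. Sect. 3 shows that Eq. (3) is false without the hypothesis, and also false for small $\sigma$.

### 1.1 Some known routes to the bound

The proof in [7] estimates the Gaussian width and the radius of the set of residuals, and inserts them in the matrix deviation inequality [12, Ex. 9.1.8]. Most of the difficulty lies in that inequality, which is derived in [6] from a subgaussian increment estimate and Talagrand's majorizing measure theorem.

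Geometrically, one has to bound the radius of a random section, of codimension $k$, of a polytope with $N$ vertices in the unit ball. The order $\sqrt{\ln N/k}$ for such sections is classical [2]. For dense Gaussian matrices it also follows from symmetrization, the contraction principle and Gaussian concentration; see [11]. Related estimates for convex hulls [8] and for projected convex programs [4] rely on generic chaining. An elementary argument based on the Johnson-Lindenstrauss Lemma (JLL) appears in [13, Prop. 5.1], but it only yields the order $(\ln N/k)^{1/4}$.

### 1.2 Some results about the empirical method

Maurey's empirical method [10] replaces a point of a polytope by an average of randomly drawn vertices. Counting these averages is a standard way to bound covering numbers [12, Cor. 0.0.4].

The arguments closest to ours are those of Oliveira [9, Lemma 5.1] and of Lecué and Mendelson [5, Lemma 2.7]. They take the expectation of a quadratic inequality over Maurey's averages, and Eq. (7) below is their computation in our setting. They start from a lower bound valid on all sparse vectors. As this set is infinite, the bound requires a separate uniform estimate, which they obtain by PAC-Bayesian methods and by VC theory respectively.

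Our simplification is to require the inequality only on the averages themselves. There are finitely many, and constant distortion is enough, so a crude form of the JLL suffices. No Gaussian width, chaining, or concentration theorem is then needed.

## 2 Applying the JLL to averages of vertices

Throughout, $T$ is as in Eq. (2) and $\kappa=\sigma k$. We begin with the usual Chernoff computation behind the JLL (cf. [3]), conditioning on the sparsity pattern as in [1].

**Lemma 1.** *For every $v\in\mathbb R^m$,*

$$\mathsf{Prob}\big[\tfrac1{10}\|v\|_2\le\|Tv\|_2\le3\|v\|_2\big]\ge1-2e^{-2\kappa/3}.$$

*Proof.* We may assume $\|v\|_2=1$. Given $\eta$, the variable $\sqrt\kappa\,(Tv)_h$ is centred normal with variance $\rho=\sum_e\eta_{he}v_e^2$. Note that $\rho\in[0,1]$ and $\mathbb E\rho=\sigma$. Let $\lambda<1/2$ and $c=(1-2\lambda)^{-1/2}-1$. By convexity of $\rho\mapsto(1-2\lambda\rho)^{-1/2}$ on $[0,1]$,

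$$\mathbb E\,e^{\lambda\kappa(Tv)_h^2}=\mathbb E\,(1-2\lambda\rho)^{-1/2}\le\mathbb E(1+c\rho)=1+c\sigma\le e^{c\sigma}. \tag{4}$$

The rows of $T$ are independent, so $\mathbb E\,e^{\lambda\kappa\|Tv\|_2^2}\le e^{c\kappa}$. Markov's inequality, with $(\lambda,c)=(-12,-4/5)$ and then with $(\lambda,c)=(3/8,1)$, gives

$$\mathsf{Prob}\big[\|Tv\|_2^2<\tfrac1{100}\big]\le e^{(12/100-4/5)\kappa},\qquad \mathsf{Prob}\big[\|Tv\|_2^2>9\big]\le e^{(1-27/8)\kappa}.$$

Both bounds are at most $e^{-2\kappa/3}$. □

Next, we linearize the constraints as in [7]. Let $b=(d_{ij}^2)_{\{i,j\}\in E}$. For an $n\times n$ matrix $X$, let

$$A\odot X=(X_{ii}+X_{jj}-X_{ij}-X_{ji})_{\{i,j\}\in E}=\sum_{p\in V\times V}X_pA^p,$$

so that $r(x)=A\odot xx^\top-b$. The column $A^{(i,i)}$ is the indicator vector of the edges at $i$. For $i\ne j$, the column $A^{(i,j)}$ has at most one nonzero entry, equal to $-1$. Hence $\|A^p\|_2\le\delta$ for all $p$.

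**Theorem 1.** *Suppose that some feasible realization has $\ell_1$ norm at most $\theta$, and let $u>0$. With probability at least $1-2e^{-u^2}$, every $\bar x$ with $Tr(\bar x)=0$ and $\|\bar x\|_1\le\theta$ satisfies*

$$\|A\odot\bar x\bar x^\top-b\|_2\le\epsilon\,\delta\theta^2,\qquad\text{where}\quad\epsilon=\frac{360\sqrt{\ln n}+2u}{\sqrt\kappa}.$$

*Proof.* Let $R=\delta\theta^2$. We first place the residuals in a polytope. If $\|x\|_1\le\theta$, then

$$\sum_p|(xx^\top)_p|\le\sum_{h\le K}\Big(\sum_{i\in V}|x_{ih}|\Big)^2\le\theta^2.$$

So $A\odot xx^\top$ lies in the convex hull of the vectors $\pm\theta^2A^p$, and has norm at most $R$. By feasibility, $\|b\|_2\le R$ too. Thus $r(x)$ lies in the convex hull of

$$W=\{\pm\theta^2A^p-b\mid p\in V\times V\},$$

a set of at most $2n^2\le n^3$ vectors of norm at most $2R$. Moreover, since $A\odot xx^\top$ and $b$ have nonnegative entries,

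$$\|r(x)\|_2^2\le\|A\odot xx^\top\|_2^2+\|b\|_2^2\le2R^2. \tag{5}$$

Eq. (5) settles the case $\epsilon\ge\sqrt2$. We may therefore assume $\epsilon<\sqrt2$, which implies $u^2<\kappa/2$ and $\kappa>18\ln n$.

Put $q=\lfloor\kappa/(18\ln n)\rfloor\ge\kappa/(36\ln n)$. Let $S$ be the set of averages of $q$ elements of $W$, repetitions allowed. Then $W\subseteq S$ and $|S|\le n^{3q}\le e^{\kappa/6}$. By Lemma 1 and the union bound,

$$\forall y\in S\quad\tfrac1{10}\|y\|_2\le\|Ty\|_2\le3\|y\|_2, \tag{6}$$

except with probability at most $2e^{\kappa/6-2\kappa/3}=2e^{-\kappa/2}\le2e^{-u^2}$.

Now fix any $T$ satisfying Eq. (6), and any $\bar x$ as in the statement. Since $r=r(\bar x)$ is a convex combination of elements of $W$, it is the mean of a probability distribution on $W$. Draw $w_1,\dots,w_q$ independently from this distribution, and let $y\in S$ be their average. Then $\mathbb Ey=r$, and the vectors $Tw_i$ are independent with mean $Tr=0$. Therefore

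$$\|r\|_2^2\le\mathbb E\|y\|_2^2\le100\,\mathbb E\|Ty\|_2^2=\frac{100}q\,\mathbb E\|Tw_1\|_2^2\le\frac{100}q\,(6R)^2. \tag{7}$$

The four steps are Jensen's inequality, the lower bound in Eq. (6), the vanishing of the cross terms $\mathbb E\langle Tw_i,Tw_j\rangle$ for $i\neq j$, and the upper bound in Eq. (6). We conclude that $\|r\|_2\le60R/\sqrt q\le360R\sqrt{(\ln n)/\kappa}\le\epsilon R$. □

For $\sigma=1$ this is Eq. (3) with $\mathcal C=360$, a constant we have not tried to optimize. The set $S$ does not depend on $\bar x$, so $\bar x$ may be chosen after $T$ has been sampled.

### 2.1 Other projections and inexact solutions

The following remarks are not needed for Theorem 1. Its proof uses the distribution of $T$ only through Lemma 1, so the theorem holds for any random matrix and any $\kappa>0$ satisfying the conclusion of that lemma.

*Densities $\sigma\ge2/3$.* If we keep the factor $1+c\sigma$ in Eq. (4), the lower tail is at most $\big((1-4\sigma/5)e^{3\sigma/25}\big)^k$. The base decreases in $\sigma$, and equals $\frac7{15}e^{2/25}<e^{-2/3}$ at $\sigma=2/3$. The upper tail is at most $e^{-19\sigma k/8}\le e^{-2k/3}$. So we may take $\kappa=k$, which gives Eq. (3) as written.

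*Subgaussian projections.* Suppose that the rows of $\sqrt k\,T$ are independent and isotropic, with subgaussian norm at most $L$. For a unit vector $v$ and $t>0$, Bernstein's inequality gives

$$\mathsf{Prob}\big[\,|\|Tv\|_2-1|>t\,\big]\le2e^{-c_0t^2k/L^4},$$

with $c_0>0$ universal [6, Lemma 5.3]. Setting $t=9/10$ shows that we may take $\kappa=c_0k/L^4$. The error bound becomes $O\big(L^2\delta\theta^2(\sqrt{\ln n}+u)/\sqrt k\big)$, as with the deviation inequality [6, Thm. 1.4].

*Inexact solutions.* If $Tr\ne0$, the equality in Eq. (7) is replaced by $\mathbb E\|Ty\|_2^2\le\|Tr\|_2^2+\mathbb E\|Tw_1\|_2^2/q$. Thus, under the feasibility assumption of Theorem 1 and with the same probability,

$$\|r(x)\|_2\le10\,\|Tr(x)\|_2+\epsilon\,\delta\theta^2\qquad\text{whenever }\|x\|_1\le\theta.$$

In the projected slack formulation [7, Eq. (8)], the objective value is at least $\|Tr(x)\|_2$. This inequality therefore also bounds the error of any local optimum with $\|x\|_1\le\theta$.

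## 3 Assessment of the hypotheses

Two examples show that both adjustments to the statement in [7] are necessary.

*The norm bound on $\bar x$.* Take a path with two unit edges, and $k=\sigma=1$. Its centred feasible realizations form a bounded set, so $\theta$ is finite. With probability $1/2$ the two entries of $T$ have opposite signs, and then $Tw=0$ for some vector $w$ with positive entries. A path can be realized with any edge lengths, so for every $t>0$ there is a centred $\bar x$ with $r(\bar x)=tw$. Hence, with probability $1/2$, the projected DGP has solutions of arbitrarily large error. Without a norm bound on $\bar x$, this contradicts Eq. (3) as soon as $2e^{-u^2}<1/2$.

*The dependence on $\sigma$.* Fix $\sigma\le1/2$. Suppose that Eq. (3) holds for solutions with $\|\bar x\|_1\le\theta$, with $\beta u$ in place of $2u$, where $\beta$ and $\mathcal C$ may both depend on $\sigma$. Take $K=1$, $k\ge2$, and a path with $m=k^2$ edges, the first of length $1$ and the others of length $0$. Then $\delta=\sqrt2$, and $\theta=2$ bounds all centred feasible realizations.

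The first column of $T$ vanishes with probability $(1-\sigma)^k\ge e^{-2\sigma k}$. In that event $\bar x=0$ solves the projected DGP and has error $1$. For $u=\sqrt{2\sigma k+1}$ this probability exceeds $2e^{-u^2}$, so we must have

$$1\le4\sqrt2\,\Big(\mathcal C\sqrt{\ln(k^2+1)}+\beta\sqrt{2\sigma k+1}\Big)\Big/\sqrt k.$$

Letting $k\to\infty$ gives $\beta\ge1/(8\sqrt\sigma)$. Hence $\beta=2$ is impossible for $\sigma<1/256$, and the value $\beta=2/\sqrt\sigma$ given by Theorem 1 is optimal up to a constant factor.

## References

Statement numbers in [5, 6, 9, 13] refer to the arXiv versions.

[1] N. Ailon and B. Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39:302–322, 2009.

[2] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94:479–504, 1988.

[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms*, 22:60–65, 2003.

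[4] S. Dey and J. Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.

[5] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188, 2014.

[6] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

[7] L. Liberti, B. Manca, and P.-L. Poirion. Random projections for the distance geometry problem. In *Proceedings of Discrete Mathematics Days*, Santander, 2022.

[8] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. arXiv:1810.09250, 2018.

[9] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau, 1981.

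[11] R. Vershynin. Estimation in high dimensions: a geometric perspective. arXiv:1405.5103, 2014.

[12] R. Vershynin. *High-dimensional probability*. CUP, Cambridge, 2018.

[13] K. Vu, P.-L. Poirion, and L. Liberti. Using the Johnson-Lindenstrauss lemma in linear and integer programming. arXiv:1507.00990, 2015.
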